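# Kernel Regression over the Whole Sample for $\tilde\rho$-mixing Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the Nadaraya-Watson estimate can converge uniformly, almost surely, on increasing compact sets large enough to contain all the observations. The process is stationary and $\tilde\rho$-mixing, the regression function is uniformly continuous, and the errors have bounded conditional variance. A suitable compactly supported kernel with a slowly decreasing bandwidth achieves this if the design law $\mu$ satisfies $\int\mu(dx)/\mu(B(x,\epsilon))<\infty$ for every $\epsilon>0$. If this condition fails, no estimator is consistent on such sets for all bounded Lipschitz functions, even without noise. For a standard normal design in $\mathbb R^d$, $L$-Lipschitz functions and errors with bounded conditional moments of all orders, the optimal almost sure error is $(d+1)L\log\log n/\sqrt{2\log n}$, constant included.

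**Keywords:** Kernel estimate, Regression, $\tilde\rho$-mixing, Unbounded design, Prediction.

**Mathematics Subject Classifications:** 62G08, 62G20, 60F15.

## 1. Introduction

Consider a strictly stationary process $(X_t,Y_t)_{t\ge1}$ in $\mathbb R^d\times\mathbb R$, observed up to time $n$, and write $\mu$ for the law of $X_t$. Nadaraya (1964) and Watson (1964) estimate $r(x)=E(Y_t\mid X_t=x)$ by

$$r_n(x)=\sum_{t=1}^nY_tK\big(h_n^{-1}(x-X_t)\big)\Big/\sum_{t=1}^nK\big(h_n^{-1}(x-X_t)\big),$$

where $K$ is a kernel, $h_n$ is a bandwidth and $0/0=0$.

For an unbounded design, uniform convergence is usually studied on compact sets $C_n$ increasing to $\mathbb R^d$. See Bosq (1996), Hansen (2008) and, for $\tilde\rho$-mixing observations, the paper of Arfi from which we start. One divides a uniform error bound by the infimum $\gamma_n$ of the design density on $C_n$. The hypotheses of Hansen and of Arfi keep $\gamma_n$ above $n^{-\beta}$ for some $\beta<1$. For a normal design, the expected number of observations outside $C_n$ then grows like a power of $n$. Such theorems do not control all the fitted values $r_n(X_t)$, nor do they give almost sure convergence of the predictor $r_n(X_{n+1})$.

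Our purpose is to decide when the sets $C_n$ can hold the whole sample, and at what cost in accuracy. The first answer is an integral test on $\mu$, the same for every $\tilde\rho$-mixing process. The second is an exact constant for densities proportional to $\exp(-\|x\|^a/a)$, $a>1$.

Several earlier works are close to ours. The integral in our test occurs in mean square bounds for kernel estimates; see Györfi *et al.* (2002, Chapter 5) and Pathak, Ma and Wainwright (2022). It is also a multivariate relative of the criterion of Barndorff-Nielsen (1963) for the almost sure stability of maxima. Our rate is the scale of the largest nearest neighbour distance in an independent sample, found by Penrose (1998) and by Gupta and Iyer (2010). Gaïffas (2009) treats uniform estimation under an inhomogeneous design on an interval. Our lower bounds hide an unknown sign in a region not yet explored, as in Ryabko's example presented by Györfi, Morvai and Yakowitz (1998). We know of no earlier characterization, or optimal constant, for regression on sets containing the whole sample.

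## 2. Preliminaries and Assumptions

For a sequence of random vectors, let $\tilde\rho(k)$ be the supremum of the correlations between square integrable functions of two finite subfamilies whose index sets are at distance at least $k$. The sequence is called $\tilde\rho$-mixing when $\tilde\rho(k)<1$ for some $k$. The coefficients need not tend to zero.

We use Theorem 2.1 of Utev and Peligrad (2003). If $(Z_t)$ is a centred real sequence with $\tilde\rho(k)\le\rho<1$, and $p\ge2$, then

$$E\max_{n\le N}\Big|\sum_{t\le n}Z_t\Big|^p\le C(p,k,\rho)\Big\{\sum_{t\le N}E|Z_t|^p+\Big(\sum_{t\le N}EZ_t^2\Big)^{p/2}\Big\}.\tag{2.1}$$

Our assumptions are the following.

**A1** The design $(X_t)$ is strictly stationary and $\tilde\rho$-mixing.

**A2** The process $(X_t,Y_t)$ is strictly stationary and $\tilde\rho$-mixing, and $Y_t=r(X_t)+\xi_t$. The function $r$ is uniformly continuous on $\mathbb R^d$, $E(\xi_t\mid X_t)=0$ and $E(\xi_t^2\mid X_t)\le V<\infty$.

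**A3** $K=K_0^{d+1}$, where $K_0$ is Lipschitz, positive on the open unit ball and zero elsewhere. An example is $K(u)=(1-\|u\|^2)_+^{d+1}$.

No density is required. Let $\mathcal S$ be the support of $\mu$ and let $B(x,\epsilon)$ be the closed Euclidean ball. The function $x\mapsto\mu(B(x,\epsilon))$ is upper semicontinuous, and it is bounded away from zero on bounded subsets of $\mathcal S$.

Under A1, Chebyshev's inequality and (2.1) with $p=2$ show that, for Borel sets $A_t$,

$$\sum_t\mu(A_t)=\infty\quad\Longrightarrow\quad X_t\in A_t\text{ infinitely often, a.s.}\tag{2.2}$$

**Definition 2.1.** A nondecreasing sequence of nonrandom compact sets $C_n\subset\mathcal S$ *captures the sample* if, almost surely, $X_n\in C_n$ for all large $n$.

By (2.2) and the Borel-Cantelli lemma, this is equivalent to $\sum_n\mu(C_n^c)<\infty$. In that case $\sum_t\mu(C_{\lceil t/2\rceil}^c)<\infty$ as well. Hence, almost surely, $C_n$ contains all of $X_1,\dots,X_{2n}$ for large $n$.

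The condition on the design will be

$$J(\epsilon):=\int\frac{\mu(dx)}{\mu(B(x,\epsilon))}<\infty\quad\text{for every }\epsilon>0.\tag{J}$$

An *estimator* $\hat r_n(x)$ is any measurable function of $x$ and the first $n$ observations. It may depend on the law of the design.

## 3. Main Results

**Theorem 3.1.** *Under A1 and A3, the following are equivalent.*

*(a) Condition (J) holds.*

*(b) There are sets $C_n$ capturing the sample, and positive numbers $h_n^*\to0$, such that for all responses satisfying A2 and all bandwidths with $h_n^*\le h_n\to0$,*

$$\sup_{x\in C_n}|r_n(x)-r(x)|\to0\quad a.s.$$

*(c) There are sets $C_n$ capturing the sample, and estimators $\hat r_n$, such that for every bounded Lipschitz $r$ observed without noise and every $\delta>0$,*

$$\sup_{x\in C_n}P(|\hat r_n(x)-r(x)|>\delta)\to0.$$

*In (b), $C_n$ and $h_n^*$ can be chosen to depend only on $\mu$ and $K$, with every bounded subset of $\mathcal S$ eventually contained in $C_n$.*

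**Corollary 3.2.** *Under A1 to A3 and (J), with the bandwidths of (b), $r_n(X_{n+1})-r(X_{n+1})\to0$ a.s. If (J) fails and the $X_t$ are independent, then for any estimators there is a bounded Lipschitz $r$, observed without noise, such that $\limsup_n|\hat r_n(X_{n+1})-r(X_{n+1})|>0$ a.s.*

**Corollary 3.3.** *Condition (J) implies $E\exp(A\|X_1\|\log^+\|X_1\|)<\infty$ for every $A>0$. If $\mu$ has a log-concave density, the converse also holds.*

Thus even the existence of all exponential moments is not enough. For a standard family of designs satisfying (J), we can give the exact error.

**Theorem 3.4.** *Assume A1, and let $\mu$ have density $f(x)$ proportional to $\exp(-\|x\|^a/a)$, where $a>1$. Put*

$$\varepsilon_n=\frac{\log\log n}{(a\log n)^{1-1/a}},\qquad\kappa_*=d+2-\frac2a.$$

*(i) Assume A2 and A3, with $r$ being $L$-Lipschitz and $E(|\xi_t|^p\mid X_t)$ bounded for each $p$. If $\kappa>\kappa_*$ and $h_n=\kappa\varepsilon_n$, there are balls $C_n=B(0,c_n)$ capturing the sample such that*

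$$\limsup_n\ \varepsilon_n^{-1}\sup_{x\in C_n}|r_n(x)-r(x)|\le\kappa L\quad a.s.$$

*(ii) Let the $\xi_t$ be independent standard normal variables, independent of the design. If $\kappa<\kappa_*$ and $L>0$, then for any estimators there is a bounded $L$-Lipschitz $r$ such that*

$$\limsup_n\ \varepsilon_n^{-1}|\hat r_n(X_{n+1})-r(X_{n+1})|\ge\kappa L\quad a.s.$$

Adjoining independent noise preserves $\tilde\rho$-mixing (see Bradley, 2005), so the model in (ii) is one of those in (i). Since $X_{n+1}\in C_n$ eventually, $\kappa_*$ is the optimal constant both for the uniform error and for prediction. It does not depend on the mixing coefficients. For $a=2$ it equals $d+1$.

For comparison, Gupta and Iyer (2010) prove the almost sure upper bound $(d+o(1))\varepsilon_n$ for the largest nearest neighbour distance in an independent sample with $d\ge2$. The additional term $2-2/a$ comes from the need to average the noise.

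Arfi works with a strictly positive kernel. Our last result shows that such a kernel cannot replace A3 in Theorem 3.1.

**Proposition 3.5.** *Let $d=1$, and let $K$ be continuous, strictly positive and vanishing at infinity. There is a discrete law $\mu$ satisfying (J) with the following property. Take an independent design, and independent symmetric errors $\pm1$ independent of it. Then for all sets $C_n$ capturing the sample and all nonrandom bandwidths, there is a bounded Lipschitz $r$ for which $\sup_{C_n}|r_n-r|$ does not tend to zero in probability.*

## 4. Preliminary Results

Write $K_{x,h}(y)=K((x-y)/h)$ and

$$N_n(x,h)=\sum_{t\le n}\xi_tK_{x,h}(X_t),\qquad D_n(x,h)=\sum_{t\le n}K_{x,h}(X_t),\qquad\lambda_n(x,h)=ED_n(x,h).$$

Let $\omega$ be the modulus of continuity of $r$. Under A3, whenever $D_n(x,h_n)>0$,

$$|r_n(x)-r(x)|\le\omega(h_n)+\frac{|N_n(x,h_n)|}{D_n(x,h_n)}.\tag{4.1}$$

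The relevant quantity is $\lambda_n(x,h)$. It can be large at points where the design density is far below $1/n$, because the kernel reaches towards regions of higher density.

Let $\zeta$ stand for any of the three sequences $(1)$, $(\xi_t)$, $(|\xi_t|)$, and put

$$S_n(\zeta,g)=\sum_{t\le n}\{\zeta_tg(X_t)-E\zeta_tg(X_t)\}.$$

For $z\in\mathbb Z^d$, let $Q_z=z+[0,1)^d$.

**Lemma 4.1.** *Assume A2. For a Borel set $Q$ and $\eta>0$, let*

$$T_Q=\sum_\zeta\sup_{n\ge1}\big(|S_n(\zeta,1_Q)|-\eta n\mu(Q)\big)_+.$$

*Then $P(T_Q>s)\le\Gamma/(\eta s)$ for all $s>0$, where $\Gamma$ depends only on $V$ and the mixing coefficients.*

**Lemma 4.2.** *Assume A2 and A3. Let $0<\eta\le1/2$ and $\theta=1-1/(2d+2)$. There are random variables $U_z\ge0$, $z\in\mathbb Z^d$, with $EU_z^\theta\le\Gamma^\theta A(\eta)$, where $A(\eta)$ depends only on $K$ and $\eta$, such that the following holds. Simultaneously for all $n\ge1$, $x\in\overline{Q}_z$ and $h\in[\eta,1]$,*

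$$\lambda_n(x,h)>U_z\quad\Longrightarrow\quad D_n(x,h)>0\ \text{ and }\ \frac{|N_n(x,h)|}{D_n(x,h)}\le4(3+\sqrt V)\eta.$$

The next lemma says that (J) improves itself. It is the reason why second moments suffice in Theorem 3.1.

**Lemma 4.3.** *Put $J_z(\epsilon)=\int_{Q_z}\mu(dx)/\mu(B(x,\epsilon))$. Under (J), $\sum_zJ_z(\epsilon)^\delta<\infty$ for all $\epsilon,\delta>0$.*

For the lower bounds, let $\phi_i\ge0$ be measurable functions with $\phi_i\phi_{i'}=0$ for $i\ne i'$. For a sequence of signs $\sigma$, put $r_\sigma=\sum_i\sigma_i\phi_i$.

**Lemma 4.4.** *Let $Y_t=r_\sigma(X_t)+\xi_t$, with errors as in Theorem 3.4(ii). Suppose there are times $1<t_1<t_2<\cdots$ and distinct indices $i_1,i_2,\dots$, all determined by the design, such that almost surely*

$$\phi_{i_j}(X_{t_j})>0\ \text{ for all }j,\qquad v_j:=\sum_{s<t_j}\phi_{i_j}(X_s)^2\to0.$$

*Then for any estimators there is a fixed $\sigma$ such that, almost surely,*

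$$|\hat r_{t_j-1}(X_{t_j})-r_\sigma(X_{t_j})|\ge\phi_{i_j}(X_{t_j})\quad\text{for infinitely many }j.\tag{4.2}$$

*If all the $v_j$ vanish, the same is true without noise.*

## 5. Proofs

**Proof of Lemma 4.1.**

We may suppose $\mu(Q)>0$. Put $M_i=2^i\mu(Q)$, and apply (2.1) with $p=2$ to each range $2^i\le n<2^{i+1}$. For each $\zeta$, the probability that the corresponding supremum exceeds $s$ is at most

$$C\sum_{i\ge0}\frac{M_i}{(s+\eta M_i)^2}\le C\sum_{\eta M_i\le s}\frac{M_i}{s^2}+C\sum_{\eta M_i>s}\frac1{\eta^2M_i}\le\frac{4C}{\eta s}.$$

Apply this to the three choices of $\zeta$, with $s/3$ in place of $s$. ∎

**Proof of Lemma 4.2.**

We use a decomposition of Whitney type. Put $m=d+1$, fix $x\in\overline Q_z$ and $h\in[\eta,1]$, and let $g(y)=K_0((x-y)/h)$. This function is Lipschitz with constant $\Lambda=\mathrm{Lip}(K_0)/\eta$.

Call a half-open dyadic cube $Q$ of side at most one *good* if

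$$\Lambda\operatorname{diam}Q\le2^{-m}\eta\inf_Qg.$$

The maximal good cubes form a partition $\mathcal P$ of $\{g>0\}$, and they all lie in $z+[-1,2)^d$. With $a_Q=\inf_Qg^m$, we have

$$a_Q\le K_{x,h}\le(1+2^{-m}\eta)^ma_Q\le(1+\eta)a_Q\quad\text{on }Q\in\mathcal P.\tag{5.1}$$

If $Q\in\mathcal P$ has side $2^{-i}$ with $i\ge1$, its parent $Q^+$ is not good. Hence $\inf_Qg\le(1+2^m/\eta)\Lambda\operatorname{diam}Q^+$. It follows that $a_Q\le A_12^{-im}$, where $A_1$ depends only on $K$ and $\eta$. Enlarging $A_1$ covers $i=0$.

Let $\mathcal D_i$ be the family of the $3^d2^{id}$ dyadic cubes of side $2^{-i}$ in $z+[-1,2)^d$, and set

$$U=A_1\sum_{i\ge0}2^{-im}\sum_{Q\in\mathcal D_i}T_Q.$$

This variable does not depend on $n$, $x$ or $h$, and $\sum_{Q\in\mathcal P}a_QT_Q\le U$. Lemma 4.1 gives $ET_Q^\theta\le(\Gamma/\eta)^\theta/(1-\theta)$. Since $u\mapsto u^\theta$ is subadditive and $m\theta=d+1/2$,

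$$EU^\theta\le\frac{3^d(A_1\Gamma/\eta)^\theta}{1-\theta}\sum_{i\ge0}2^{-i/2}.$$

Put $\underline\lambda=n\sum_{Q\in\mathcal P}a_Q\mu(Q)$. By (5.1), $\underline\lambda\ge\frac23\lambda_n(x,h)$ and

$$D_n(x,h)\ge\sum_{Q\in\mathcal P}a_Q\sum_{t\le n}1_Q(X_t)\ge(1-\eta)\underline\lambda-U.$$

Using (5.1) again, together with $E(\xi_t\mid X_t)=0$ and $E(|\xi_t|\mid X_t)\le\sqrt V$,

$$|N_n(x,h)|\le\sum_{Q\in\mathcal P}a_Q\Big(|S_n(\xi,1_Q)|+\eta\sum_{t\le n}|\xi_t|1_Q(X_t)\Big)\le\eta(2+\sqrt V)\underline\lambda+2U.$$

Take $U_z=3U/\eta$. If $\lambda_n(x,h)>U_z$, then $U<\eta\underline\lambda/2$. Therefore $D_n>\underline\lambda/4$ and $|N_n|\le\eta(3+\sqrt V)\underline\lambda$. ∎

**Proof of Lemma 4.3.**

Choose an integer $l\ge1/\delta$. Divide each $Q_z$ into equal half-open cubic cells of side $s$, where $(l+1)s\sqrt d\le\epsilon$. For a cell $\Delta$ of positive mass, let $\Delta'$ be a cell of largest mass among the $3^d$ cells adjacent or equal to $\Delta$. Put $q(\Delta)=\mu(\Delta)/\mu(\Delta')\le1$.

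For $x\in\Delta$ we have $\mu(B(x,s))\le3^d\mu(\Delta')$. Consequently

$$\sum_\Delta q(\Delta)\le3^dJ(s)<\infty.\tag{5.2}$$

Define $\Delta_0=\Delta$ and $\Delta_{i+1}=\Delta_i'$. Since $\Delta_l\subset B(x,\epsilon)$ for every $x\in\Delta$,

$$\Big(\int_\Delta\frac{\mu(dx)}{\mu(B(x,\epsilon))}\Big)^{1/l}\le\Big(\frac{\mu(\Delta)}{\mu(\Delta_l)}\Big)^{1/l}=\Big(\prod_{i<l}q(\Delta_i)\Big)^{1/l}\le\max_{i<l}q(\Delta_i).$$

A given cell occurs among $\Delta_0,\dots,\Delta_{l-1}$ for at most $(2l+1)^d$ starting cells. By subadditivity and (5.2),

$$\sum_zJ_z(\epsilon)^{1/l}\le(2l+1)^d\,3^dJ(s)<\infty.$$

This implies the assertion, as $\delta\ge1/l$. ∎

**Proof of Lemma 4.4.**

Let the $\sigma_i$ be independent symmetric signs, independent of everything else, and condition on the design. Let $\mathcal H_j$ be generated by the $Y_s$ with $s<t_j$ and by $\sigma_{i_1},\dots,\sigma_{i_{j-1}}$.

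The functions $\phi_i$ are nonzero on disjoint sets, so the log-odds of $\sigma_{i_j}$ given $\mathcal H_j$ equal $2\sum_{s<t_j}Y_s\phi_{i_j}(X_s)$. This variable has second moment $4v_j^2+4v_j$. Thus both conditional probabilities of $\sigma_{i_j}$ tend to $1/2$ in probability. In the noiseless case with $v_j=0$, they equal $1/2$.

The estimate in (4.2) is $\mathcal H_j$-measurable, and its target is $\sigma_{i_j}\phi_{i_j}(X_{t_j})$. So the inequality in (4.2) holds for at least one value of $\sigma_{i_j}$. The event $F_j$ that it holds belongs to $\mathcal H_{j+1}$. Passing to an almost surely convergent subsequence of the conditional probabilities, we get $\sum_jP(F_j\mid\mathcal H_j)=\infty$ a.s. By Lévy's conditional Borel-Cantelli lemma, infinitely many $F_j$ occur a.s. Fubini's theorem provides a fixed $\sigma$. ∎

**Proof of Theorem 3.1.**

*(a) implies (b).* For $j\ge1$, let $U_{j,z}$ be the variables of Lemma 4.2 for $\eta_j=2^{-j}$. Put $k_0=\min_{\|u\|\le1/2}K(u)>0$ and

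$$w_{j,z}=M_j\big(J_z(\eta_j/2)+2^{-\|z\|}\big)^{-1/2}.$$

By Lemma 4.3, both $\sum_zw_{j,z}^{-\theta}$ and $\sum_zw_{j,z}J_z(\eta_j/2)$ are finite. Choose the constant $M_j$ so large that $A(\eta_j)\sum_z(k_0w_{j,z})^{-\theta}\le2^{-j}$. For any responses satisfying A2, Markov's inequality and the Borel-Cantelli lemma show that, almost surely,

$$U_{j,z}<k_0w_{j,z}\quad\text{for all large }j\text{ and all }z.\tag{5.3}$$

Define

$$W_{j,n}=\bigcup_z\big\{x\in\mathcal S\cap\overline Q_z:\ n\mu(B(x,\eta_j/2))\ge w_{j,z}\big\}.$$

These sets are compact, because $w_{j,z}\to\infty$ as $\|z\|\to\infty$. They increase with $n$ and eventually contain any bounded subset of $\mathcal S$. Moreover,

$$\sum_n\mu(W_{j,n}^c)\le\sum_zw_{j,z}J_z(\eta_j/2)<\infty.$$

The terms on the left decrease, so $n\mu(W_{j,n}^c)\to0$. We can therefore choose $n_1<n_2<\cdots$ such that $\mathcal S\cap B(0,j)\subset W_{j,n_j}$ and

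$$n_j\mu(W_{j,n_j}^c)+\sum_{n>n_j}\mu(W_{j,n}^c)\le2^{-j}.$$

Set

$$C_n=\bigcap_{j\ge1}W_{j,\max(n,n_j)},\qquad h_n^*=\eta_j\quad\text{for }n_j\le n<n_{j+1},$$

and $h_n^*=1$ for $n<n_1$. These choices involve only $\mu$ and $K$. The compact sets $C_n$ increase, eventually contain any bounded subset of $\mathcal S$, and satisfy $\sum_n\mu(C_n^c)\le1$. So they capture the sample.

Let $n_j\le n<n_{j+1}$ with $j$ large, and let $x\in C_n\subset W_{j,n}$. Then $h_n\in[\eta_j,1]$. By (5.3), for some $z$ with $x\in\overline Q_z$,

$$\lambda_n(x,h_n)\ge k_0n\mu(B(x,\eta_j/2))\ge k_0w_{j,z}>U_{j,z}.$$

Lemma 4.2 and (4.1) give

$$\sup_{x\in C_n}|r_n(x)-r(x)|\le\omega(h_n)+4(3+\sqrt V)2^{-j}\to0.$$

*(b) implies (c).* Noiseless responses with a Lipschitz $r$ satisfy A2, so we may take $\hat r_n=r_n$.

*(c) implies (a).* Suppose $J(\epsilon)=\infty$. Then

$$\sum_n\mu\{x:2n\mu(B(x,\epsilon))<1\}\ge\tfrac12J(\epsilon)-1=\infty,$$

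whereas $\sum_n\mu(C_n^c)<\infty$. Hence there are $n_i\to\infty$ and $x_i\in C_{n_i}$ with $n_i\mu(B(x_i,\epsilon))<1/2$. Necessarily $\|x_i\|\to\infty$, so we may suppose the balls $B(x_i,\epsilon)$ disjoint.

Take $\phi_i(x)=(\epsilon-\|x-x_i\|)_+$ and independent symmetric signs. Every $r_\sigma$ is bounded and $1$-Lipschitz. With probability at least $1/2$, none of $X_1,\dots,X_{n_i}$ lies in $B(x_i,\epsilon)$. On this event $\hat r_{n_i}(x_i)$ does not depend on $\sigma_i$, while $r_\sigma(x_i)=\sigma_i\epsilon$. Thus the average over $\sigma$ of $P(|\hat r_{n_i}(x_i)-r_\sigma(x_i)|\ge\epsilon)$ is at least $1/4$ for every $i$. By dominated convergence, this contradicts (c). ∎

**Proof of Corollary 3.2.**

The first assertion follows from (b), since $X_{n+1}\in C_n$ eventually.

For the second, let $J(\epsilon)=\infty$ and use a grid of cells of side $s=\epsilon/(2\sqrt d)$. Let $\hat\Delta$ be the union of $\Delta$ and its adjacent cells. Since $\hat\Delta\subset B(x,\epsilon)$ for $x\in\Delta$, the sum of $\mu(\Delta)/\mu(\hat\Delta)$ over cells of positive mass diverges. Split the grid into $3^d$ classes, within each of which the $\hat\Delta$ are disjoint, and keep one class with a divergent sum.

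Consider the event that the first $X_t$ to enter $\hat\Delta$ lies in $\Delta$. For an independent design these events are independent, with probabilities $\mu(\Delta)/\mu(\hat\Delta)$. So infinitely many occur a.s. Apply the noiseless case of Lemma 4.4 at the corresponding entrance times, with $\phi_\Delta(x)=(s-\operatorname{dist}(x,\Delta))_+$. The prediction error is at least $s$ infinitely often. ∎

**Proof of Corollary 3.3.**

Assume (J), and use the notation of the proof of Lemma 4.3, with $s$ arbitrarily small. By (5.2), only finitely many cells have $q(\Delta)=1$. Let $\Delta$ be a cell of positive mass containing a point $x$ of large norm, and put $N=\lfloor\|x\|/(2s\sqrt d)\rfloor$.

The cells $\Delta_0,\dots,\Delta_{N-1}$ are at distance at least $\|x\|/2$ from the origin. Their masses therefore increase strictly, and they are distinct. The inequality of the arithmetic and geometric means gives, for large $\|x\|$,

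$$\mu(\Delta)\le\prod_{i<N}q(\Delta_i)\le\Big(\frac{3^dJ(s)}N\Big)^N\le\exp\Big(-\frac{\|x\|\log\|x\|}{3s\sqrt d}\Big).$$

Since $s$ is arbitrarily small, the moment condition follows.

Conversely, let $f$ be a log-concave density satisfying the moment condition. After a translation, $f$ is bounded away from zero on some ball $B(0,\varrho)$. For large $\|x\|$, put $\tau=\epsilon/(2\|x\|)$. The ball $B((1-\tau)x,\tau\varrho)$ lies in $B(x,\epsilon)$, and log-concavity gives

$$\mu(B(x,\epsilon))\ge c_\epsilon\|x\|^{-d}f(x)^{1-\tau}$$

for some $c_\epsilon>0$. With $\epsilon=1$, this and the moment condition show that $f(x)\le\|x\|^{-A\|x\|}$ for every $A$ and all large $\|x\|$. For general $\epsilon$ we then obtain

$$\frac{f(x)}{\mu(B(x,\epsilon))}\le c_\epsilon^{-1}\|x\|^{d-A\epsilon/2},$$

which is integrable at infinity when $A$ is large. Bounded sets contribute a finite amount to $J(\epsilon)$. ∎

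**Proof of Theorem 3.4.**

*Part (i).* Choose $\delta\in(0,1/4)$ and $\gamma>0$ such that $(1-4\delta)\kappa-\delta-\kappa_*>4\gamma$. For $n\ge3$, define $c_n$ by

$$c_n^a/a=\log n+(d/a+\delta)\log\log n,$$

and put $c_1=c_2=c_3$. Then

$$\mu(C_n^c)=O\big(c_n^{d-a}e^{-c_n^a/a}\big)=O\big(n^{-1}(\log n)^{-1-\delta}\big),$$

so these balls capture the sample.

Consider the range $2^j\le n<2^{j+1}$ for large $j$, and put $b=\kappa\varepsilon_{2^j}$ and $c=c_{2^{j+1}}$. We have $b=j^{-(1-1/a)+o(1)}$ and $bc^{a-1}\sim\kappa\log j$. All the pairs $(x,h_n)$ with $x\in C_n$ belong to

$$\Theta_j=B(0,c)\times[(1-\delta)b,\,2b].$$

For a function $g\ge0$, write $M(g)=2^j\int g\,d\mu$.

Let $(x,h)\in\Theta_j$. The function $K_{x,h}$ is bounded below by a positive constant on $B(x,(1-2\delta)b)$. Moving the centre towards the origin, we find in this ball a ball of radius $\delta b$ contained in $B(0,c-(1-4\delta)b)$. On the smaller ball,

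$$f\ge2^{-j}j^{-d/a-\delta+(1-4\delta)\kappa-o(1)}.$$

Hence, uniformly on $\Theta_j$,

$$b^2M(K_{x,h})\ge j^{(1-4\delta)\kappa-\delta-\kappa_*-o(1)}\ge j^{4\gamma}.\tag{5.4}$$

Also, $\log f$ oscillates by $O(\log j)$ on $B(x,3b)$. So there is a constant $A_0\ge0$ such that

$$M(1_{B(x,3b)})\le j^{A_0}M(K_{x,h}).\tag{5.5}$$

Take a $j^{-A_0-3}$-net of $\Theta_j$ with $j^{O(1)}$ points. For a net point $(x',h')$, let $g$ be either $K_{x',h'}$ or $1_{B(x',3b)}$. By (2.1) and (5.4), for each $\zeta$ and each $p\ge2$,

$$P\Big(\max_{n\le2^{j+1}}|S_n(\zeta,g)|>j^{-\gamma}bM(g)\Big)\le\frac{C_pM(g)^{p/2}}{(j^{-\gamma}bM(g))^p}=O(j^{-\gamma p}).$$

Take $p$ large. Almost surely, for all large $j$, none of these events occurs.

If $(x',h')$ is a net point nearest to $(x,h)$, the Lipschitz property of $K$ gives

$$|K_{x,h}-K_{x',h'}|\le Cj^{-A_0-3}b^{-1}1_{B(x',3b)}.$$

We have $b\ge1/j$. By (5.5) and the bounds just obtained for the indicators, replacing $(x,h)$ by $(x',h')$ changes $N_n$ and $D_n$ by $O(j^{-1}bM(K_{x',h'}))$. Therefore, uniformly in $(x,h)$ and $n$,

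$$D_n(x,h)\ge\tfrac12M(K_{x',h'}),\qquad|N_n(x,h)|=o(b)M(K_{x',h'}).$$

Now (4.1) yields $\sup_{C_n}|r_n-r|\le Lh_n+o(\varepsilon_n)$.

*Part (ii).* It is enough to obtain the lower bound $(1-\delta)\kappa L$ for every $0<\kappa<\kappa_*$ and all small $\delta>0$. We take $\delta<\min(1,a-1)$ such that

$$2\delta+(1+\delta)a\kappa<a\kappa_*.\tag{5.6}$$

For each large integer $l$, put $b_l=a\kappa l^{1-a}\log l$. In the shell $l<\|x\|<l+1$, place disjoint balls $B_i=B(x_i,b_l)$, in number of order $l^{d-1}b_l^{-d}$. Let $B_i'=B(x_i,\delta b_l)$. Since $\|\nabla\log f\|\le(l+1)^{a-1}$ in the shell,

$$\mu(B_i')\ge l^{-(1+\delta)a\kappa-o(1)}\mu(B_i).$$

Set $m_l=b_l^{-2}l^{-2\delta}$, which tends to infinity, and $n_i=\lfloor m_l/\mu(B_i)\rfloor$. Then $\log n_i\sim l^a/a$. Consequently $b_l\sim\kappa\varepsilon_{t-1}$, uniformly for $n_i/2<t\le n_i$.

Because $d-1+(d+2)(a-1)=a\kappa_*-1$, condition (5.6) gives

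$$\sum_in_i\mu(B_i')\ge\sum_ll^{\,a\kappa_*-1-2\delta-(1+\delta)a\kappa-o(1)}=\infty.$$

Apply (2.2) to $A_t=\bigcup\{B_i':n_i/2<t\le n_i\}$. Almost surely, infinitely many of the $B_i'$ are visited at a time $t\in(n_i/2,n_i]$.

The number of visits to $B_i$ up to time $n_i$ has mean at most $m_l$. By (2.1), it exceeds $l^\delta m_l$ with probability $O(l^{-\delta p})$, for every $p$. Each shell contains polynomially many balls. So, almost surely, this number is at most $b_l^{-2}l^{-\delta}$ for all but finitely many $i$.

Let $\phi_i(x)=L(b_l-\|x-x_i\|)_+$. Every $r_\sigma$ is bounded and $L$-Lipschitz. At the visits to $B_i'$ found above, with finitely many exceptions,

$$\sum_{s<t}\phi_i(X_s)^2\le L^2l^{-\delta}\to0,\qquad\phi_i(X_t)\ge(1-\delta)Lb_l\sim(1-\delta)\kappa L\varepsilon_{t-1}.$$

Lemma 4.4 completes the proof. ∎

**Proof of Proposition 3.5.**

For $j\ge1$, let *stage $j$* consist of the atoms $2j+i/j$, $0\le i<2j$, with masses $\pi_j4^{-ij}$. The remaining mass is placed at $0$. Put $z_j=2j+1$, $p_j=\mu\{z_j\}$ and $G_j=2\cdot4^{j^2}$. Stage $j$ has mass at most $G_jp_j$.

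Choose $a_j>0$ such that $G_jK(u)\le1/j$ for $|u|\ge1/(ja_j)$, and put $k_j=\min_{|u|\le z_j/a_j}K(u)>0$. Now choose the $\pi_j$ successively, so small that:

- the atom at $0$ has mass at least $1/2$;
- for $j\ge2$, $\pi_j$ is at most $4^{-j}$ times the mass of the last atom of stage $j-1$;
- $k_j/p_j\ge jG_j$.

For $j\ge2$, each atom of stage $j$ has a neighbour within distance $1/(j-1)$ that is at least $4^j$ times heavier. Since $\sum_j2j4^{-j}<\infty$, condition (J) holds.

Let $n_j=\lceil1/p_j\rceil$. If the $C_n$ capture the sample, then $n\mu(C_n^c)\to0$, so $z_j\in C_{n_j}$ for large $j$. Let $E_j$ be the event that exactly one of $X_1,\dots,X_{n_j}$ equals $z_j$. Its probability tends to $1/e$.

We claim that on $E_j$ the other observations of stage $j$ have total normalized weight $o_P(1)$ in $r_{n_j}(z_j)$. If $h_{n_j}\le a_j$, their total kernel weight has mean at most $2/j$, while the denominator is at least $K(0)$. If $h_{n_j}>a_j$, that mean is at most $2G_j\sup K$. In this case the observations at $0$ make the denominator at least $k_jn_j/4\ge jG_j/4$, with probability tending to one. This proves the claim.

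Take $\phi_j(x)=(1-|x-z_j|)_+$ and independent symmetric signs. On $E_j$,

$$r_{n_j}(z_j)-r_\sigma(z_j)=R+\{w\xi-(1-w)\sigma_j\}+o_P(1).$$

Here $w$ and $\xi$ are the normalized weight and the error of the observation at $z_j$, and $R$ comes from the observations outside stage $j$. Given the design, $R$ is independent of the term in braces, which takes each of the values $1$ and $-1$ with probability at least $1/4$.

The error thus exceeds $1/2$ in absolute value with probability at least $1/(4e)-o(1)$, on average over $\sigma$. By dominated convergence, it fails to tend to zero in probability for some fixed $\sigma$. ∎
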